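\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Every Local Step Counts: Federated Averaging\\ Attains the Centralized Rate on Strongly Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local steps are known to speed up Federated Averaging (FedAvg) on convex problems when the clients have nearly identical gradients or Hessians. A common minimizer alone is known not to suffice. We prove that local steps give their full speedup under much stronger heterogeneity. Suppose the mean squared client gradient is at most $\Gamma$ times the squared global gradient. Then $m$ rounds of $H$ local steps, followed by $O(\Gamma\log(2\Gamma H))$ rounds of learning rate decay, achieve the guarantee of $mH$ steps of centralized gradient descent. The algorithm is plain FedAvg, the bound holds for its last iterate, and two clients per round suffice. The round complexity is $\Theta(\frac{LB^2}{H\epsilon}+\Gamma\log\frac{LB^2}{\epsilon})$, whereas earlier bounds were polynomial in $1/\epsilon$ however large $H$ was. The decay is necessary. We show that $\Gamma$ is finite for every smooth convex loss when clients share a labeling process and the model is closed under multiplication by their density ratios. This allows clients to see disjoint parts of the input space. For nonparametric regression on $N$ noisy examples, FedAvg then reaches the minimax rate of the pooled data in $O(\Gamma\log N)$ rounds, even when the number of clients grows as a power of $N$. Finally, we give a necessary and sufficient condition for FedAvg to match centralized training up to subpolynomial factors.
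\end{abstract}

\section{Introduction}
In FedAvg~\cite{mcmahan}, each participating client takes $H$ gradient steps on its own data, and a server averages the results. The hope is that one round does the work of $H$ centralized steps. Wang et al.~\cite{wang} observed that FedAvg does far better on real heterogeneous data than theory predicts. They suggested that the reason is a labeling process shared by all clients, and they introduced the \emph{average drift at optimum} $\rho$ to express this. When $\rho=0$ they obtain the full speedup. Their theorem requires every client objective to be strongly convex, and their statistical model is linear regression.

Patel et al.~\cite{patel24} then showed that this explanation does not extend to general convex problems. Even when all clients share a minimizer, so that $\rho=0$, local steps can be useless. Positive results for general convex problems have assumed that client gradients or Hessians are uniformly close~\cite{woodworth,patel24,patel26,tovmasyan}. These assumptions give little when clients see different parts of the input space, which is when collaboration matters most. We ask whether local steps can have their full value in that case, and exactly when they do.

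\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) is that a \emph{relative} bound on client gradients is enough, however large its constant $\Gamma$. Heterogeneity costs an additive $O(\Gamma\log(2\Gamma H))$ rounds and otherwise leaves the rate unchanged. The theorem allows stochastic gradients and client sampling, and needs no strong convexity. Its round complexity is tight for FedAvg (Theorem~\ref{thm:lower}). With a constant learning rate the conclusion is false (Proposition~\ref{prop:constant}).

We prove that shared labels imply the relative bound for any smooth convex loss, provided the model can represent products with the clients' density ratios (Theorem~\ref{thm:labels}). This gives a nonlinear form of the explanation proposed in~\cite{wang}. We then treat finite local datasets, and show that FedAvg attains the pooled minimax rate of nonparametric regression in logarithmically many rounds (Theorem~\ref{thm:stat}).

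The proofs compare what the clients can gain by personalizing a model with what they can gain by moving it together. A weaker form of this comparison is both necessary and sufficient for FedAvg to match centralized training up to a factor $H^{o(1)}$ (Theorem~\ref{thm:iff}). We also determine the optimal round complexity when the server may use momentum (Theorem~\ref{thm:acc}).

\section{Preliminaries and Related Work}
\paragraph{Problem Formulation.}
We minimize $F(w)=\E_c[F_c(w)]$ over a separable Hilbert space. Here $\E_c$ averages over a finite or infinite population of clients, and each $F_c$ is convex and $L$-smooth. We assume that $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le B$. Unless stated otherwise, we subtract a constant so that $F(w^*)=0$. Stochastic gradients are unbiased, independently drawn, and have variance at most $\sigma^2$. The letter $C$ denotes absolute constants.

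\paragraph{Update Rule of FedAvg.}
In round $r$, each participating client takes $H$ steps of SGD from $w_{r-1}$ with a learning rate $\eta\le1/L$. The average of the results is $w_r$. Either all clients participate, or $S\ge2$ clients are sampled independently. We call $t=\eta H$ the \emph{local time} of the round.

\paragraph{Theoretical Analysis of FedAvg.}
We use the following condition.
\begin{assump}[Relative Dissimilarity]\label{ass}
There are $\Gamma\ge1$ and $\lambda,\zeta\ge0$ such that, for all $u$,
\[
\E_c\|\nabla F_c(u)\|^2\le\Gamma\|\nabla F(u)\|^2+2\lambda F(u)+\zeta^2 .
\]
\end{assump}
The case of main interest is $\lambda=\zeta=0$; the other two terms will absorb sampling errors. The assumption itself is standard. With $\lambda=\zeta=0$ it is the strong growth condition~\cite{schmidt}, used in federated learning in~\cite{fedprox,haddadpour}. With $\lambda=0$ it is the assumption of~\cite{scaffold}, and the three-term form is that of~\cite{khaled}. The existing convex analysis under it~\cite{scaffold} restricts the local time to $O(1/L)$, so its optimization term does not improve with $H$.

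For $\Gamma=1$ and $\lambda=0$ the assumption is a uniform bound on gradient differences. Local steps help when that bound is very small~\cite{woodworth}, but it is infinite for quadratics with different Hessians. If gradients are bounded only at $w^*$, the tight rate contains the term $LB^2/R$~\cite{koloskova,patel24}. Recent work gives sharp or nearly sharp rates for FedAvg~\cite{patel26} and SCAFFOLD~\cite{tovmasyan} in terms of the Hessian dissimilarity $\delta$. Under a bound on $\delta$ alone, $\Omega(\sqrt{\delta B^2/\epsilon})$ rounds are needed in the model of~\cite{arjevani}. Gains from local steps are also known for separable logistic regression~\cite{crawshaw}. For kernel regression, one-shot averaging is rate-optimal for a limited number of identically distributed clients~\cite{zhang}, and Su et al.~\cite{su} bound the estimation error of FedAvg with heterogeneous clients.

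Several of our tools have precedents. Averaged Moreau envelopes describe FedProx and personalized training~\cite{pathak,dinh,li}, and the $\zeta$ term in Lemma~\ref{lem:sandwich} corresponds to Yu's bound for the proximal average~\cite{yu}. Envelopes serve as progress measures in~\cite{davis}. Our last-iterate argument adapts~\cite{shamir,jain}, and the practical value of decaying the client learning rate was shown in~\cite{charles}. Combining local models with density weights goes back to~\cite{mansour}, and resembles the use of partitions of unity in domain decomposition~\cite{xu}.

\section{Mismatch Between Client Drift and the Value of Local Steps}
\subsection{Overview of Existing Analysis Techniques}
The usual analysis bounds the squared distance between local models and charges $L$ times that amount to the objective. With $\lambda=\zeta=0$, the charge is of order $Lt^2(\Gamma-1)\|\nabla F\|^2$, while a round gains about $t\|\nabla F\|^2$. This forces $t$ to be small. The difficulty is real: with a constant learning rate, the error has a floor that does not depend on $H$.

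\begin{prop}\label{prop:constant}
Fix $\eta\le1/L$, $H$ and $R$. There are two quadratic clients in $\mathbb R^2$ satisfying Assumption~\ref{ass} with $(\Gamma,\lambda,\zeta)=(7,0,0)$, and a starting point at distance $B$ from $w^*$, with the following property. Under exact gradients and full participation, every convex combination $w$ of $w_0,\dots,w_R$ has $F(w)\ge LB^2/(80R^2)$.
\end{prop}

In this example the server model is close to a much better model. It is displaced slightly in a direction of high curvature, and a few rounds with smaller learning rates remove the displacement. We will show that this happens on every problem satisfying Assumption~\ref{ass}.

\subsection{Motivating Example: Shared Labels and Different Inputs}\label{sec:labels}
Let $\cH$ be a reproducing kernel Hilbert space with kernel $k(x,x)\le1$. Let $\ell(a,y)$ be convex and $L$-smooth in $a$, for example the squared or logistic loss. Client $c$ draws $x\sim\nu_c$, and all clients draw $y$ from the same conditional law $p(y\mid x)$. Put $F_c(w)=\E[\ell(w(x),y)]$ for $w\in\cH$. Let $\nu=\E_c\nu_c$ and $q_c=d\nu_c/d\nu$.

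\begin{thm}\label{thm:labels}
Suppose there are bounded operators $Q_c$ on $\cH$ such that $Q_cg=q_cg$ holds $\nu$-almost everywhere for all $g\in\cH$. Then Assumption~\ref{ass} holds with $\lambda=\zeta=0$ and
\[
\Gamma=\|\E_c[Q_cQ_c^*]\|\le\E_c\|Q_c\|^2 .
\]
\end{thm}

The constant does not depend on the loss or on the labeling process, and the model may be misspecified. Here are three cases.

(1) \emph{Smooth covariate shift.} Let $\cH$ be the Sobolev space of order $\beta>D/2$ on the $D$-dimensional torus, with its norm scaled so that $k(x,x)\le 1$. This space is an algebra, so $\Gamma\le C_{\beta,D}\,\E_c\|q_c\|_\cH^2$. Each $q_c$ may vanish on most of the domain, in which case no client can learn the task alone. For the squared loss with distinct $\nu_c$, the uniform gradient dissimilarity is infinite and $\delta$ is a positive constant. No objective is strongly convex.

(2) \emph{Label skew.} In the same space, suppose finitely many classes occupy disjoint compact sets, and each client holds an arbitrary mixture of them. Then $q_c$ is constant on each class and extends to a smooth function. So $\Gamma$ is finite even if each client holds a single class.

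(3) \emph{High dimension.} On the unit ball take $k(x,x')=1/(2-\ip{x}{x'})$. Then $\|g\|^2$ is the minimum of $\sum_j2^{j+1}\|g_j\|^2$ over expansions $g(x)=\sum_j\ip{g_j}{x^{\otimes j}}$. Multiplication by $\ip{a}{x}$ therefore has norm at most $\sqrt2\|a\|$. Two clients with $q_\pm(x)=1\pm\ip{a}{x}$ and $\|a\|=1$ have $\Gamma\le3$ in every dimension.

\section{Proposed Measure of Data Heterogeneity}
For a convex function $G$, the Moreau envelope is $\cM_sG(w)=\min_u\{G(u)+\|u-w\|^2/(2s)\}$. The minimizing $u$ is the proximal point. We compare
\[
\cM_s(w):=\cM_sF(w)\qquad\text{and}\qquad\cP_s(w):=\E_c[\cM_sF_c(w)] .
\]
The first is the best penalized loss of one shared model near $w$. The second lets every client choose its own model, so $\cP_s\le\cM_s$. Local training makes $\cP_s$ small. We measure heterogeneity by how much the penalty must be relaxed for a shared model to do equally well. That factor is exactly $\Gamma$.

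\begin{lem}\label{lem:sandwich}
Under Assumption~\ref{ass}, for all $w$ and $s>0$,
\[
\cP_s(w)\ge(1-s\lambda)\,\cM_{\Gamma s}(w)-s\zeta^2/2 .
\]
Conversely, if $\cP_s\ge\cM_{\Gamma s}$ for all $s>0$, then Assumption~\ref{ass} holds with $\lambda=\zeta=0$.
\end{lem}

The next lemma needs no assumption on heterogeneity. Averaging reduces the mean squared distance to any point by the variance of the local models, and this reduction pays for the penalty in $\cP$.

\begin{lem}\label{lem:round}
Let $w^+$ be the result of one round of FedAvg from $w$ with local time $t$. For every $u$,
\[
\E\|w^+-u\|^2+2t\big(\E\,\cP_{4t}(w^+)-F(u)\big)\le\|w-u\|^2+4t^2\sigma^2/H .
\]
\end{lem}

When $\lambda=\zeta=\sigma=0$, the two lemmas show that $O(\Gamma)$ rounds turn a bound on $\cM_{2s}$ into the \emph{same} bound on $\cM_s$. No constant factor is lost. We can therefore repeat this until $s\le1/L$, where $\cM_s$ is comparable to $F$.

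\section{Convergence Analysis}
\begin{defn}[Step Decay]\label{def:decay}
A step decay schedule has phases $j=0,\dots,J$. Phase $j$ consists of $m_j$ rounds with learning rate $2^{-j}\eta$, and so with local time $t_j=2^{-j}t$. The schedule is \emph{admissible} if
\[
m_j\ge8\Gamma\ \ (j\le J),\qquad m_j\le2m_{j+1}\ \ (j<J),\qquad m_J\le9\Gamma,\qquad4\Gamma Lt_J\le1 .
\]
For an integer $m\ge8\Gamma$, the \emph{standard schedule} has $m_j=\lceil\max\{2^{-j}m,8\Gamma\}\rceil$ and $J=\lceil\log_2\max\{m/(8\Gamma),4\Gamma Lt\}\rceil$. It is admissible and has $R=O(m+\Gamma\log(2+\Gamma Lt))$ rounds.
\end{defn}

\subsection{Main Results}
Write $\tau^2=\zeta^2+\sigma^2/H$.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $w_R$ be the last iterate of FedAvg.

(a) If the schedule is admissible and $t\lambda\le1/80$, then
\[
\E F(w_R)\le\frac{2B^2}{m_0t}+80\,t\tau^2 .
\]

(b) If $\lambda=\tau=0$, then every step decay schedule with $m_1,\dots,m_J\ge8\Gamma$ gives
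\[
\E F(w_R)\le\big(1+4\Gamma Lt\,2^{-J}\big)\frac{B^2}{2\eta Hm_0} .
\]
\end{thm}

\paragraph{The Effects of Data Heterogeneity.}
The quantity $B^2/(2\eta Hm_0)$ is the textbook guarantee for $Hm_0$ steps of gradient descent on $F$. Part (b) matches it, including its constant as $J$ grows. Heterogeneity affects only the length of the final decay.

To reach error $\epsilon$ when $\lambda=\tau=0$, use the standard schedule with $t=\min\{H/L,B^2/\epsilon\}$ and $m=\lceil\max\{8\Gamma,2B^2/(t\epsilon)\}\rceil$. The resulting number of rounds cannot be improved by any other schedule.

\begin{thm}\label{thm:lower}
Let $\lambda=\tau=0$, $\Gamma\ge2$ and $\epsilon\le LB^2/(4\Gamma^2)$. With the best sequence of learning rates in $(0,1/L]$, the worst-case number of rounds that FedAvg needs to reach $\E F(w_R)\le\epsilon$ is
\[
\Theta\Big(\frac{LB^2}{H\epsilon}+\Gamma\log\frac{LB^2}{\epsilon}\Big).
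\]
\end{thm}

Table~\ref{tab} compares this with earlier results. For fixed $\Gamma$ and enough local steps, the dependence on $1/\epsilon$ falls from polynomial to logarithmic.

\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
Algorithm & Heterogeneity condition & Rounds to attain error $\epsilon$\\\midrule
Accelerated GD & none & $\sqrt{LB^2/\epsilon}$\\
FedAvg~\cite{koloskova,patel24} & common minimizer & $LB^2/\epsilon$\\
SCAFFOLD~\cite{tovmasyan} & Hessian dissimilarity $\delta$ & $\delta B^2/\epsilon$\\
FedAvg~\cite{scaffold} & $(\Gamma,0,0)$ & $\Gamma LB^2/\epsilon$\\
FedAvg (Theorem~\ref{thm:lower}) & $(\Gamma,0,0)$ & $LB^2/(H\epsilon)+\Gamma\log(LB^2/\epsilon)$\\
Accelerated FedProx (Theorem~\ref{thm:acc}) & $(\Gamma,0,0)$ & $\sqrt\Gamma\log(LB^2/\epsilon)$\\\bottomrule
\end{tabular}
\caption{Smooth convex objectives with exact gradients, up to constant factors. Triples give the parameters $(\Gamma,\lambda,\zeta)$ of Assumption~\ref{ass}.}\label{tab}
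\end{table}

\paragraph{The Effects of Stochastic Noise.}
Tuning $t$ in part (a) gives the following rates.

\begin{cor}\label{cor:rate}
Under Assumption~\ref{ass}, if $R\ge C\Gamma\log(2\Gamma H)$, then FedAvg attains within $R$ rounds the expected error
\begin{equation}\label{eq:rate}
O\Big(\frac{LB^2}{HR}+\frac{\lambda B^2}{R}+\frac{\tau B}{\sqrt R}\Big).
\end{equation}
If in addition $\lambda=\zeta=0$ and $M$ equally weighted clients all participate, then tuned FedAvg, with last or averaged output, attains
\begin{equation}\label{eq:hom}
O\Big(\frac{LB^2}{HR}+\frac{\sigma B}{\sqrt{MHR}}+\min\Big\{\frac{\sigma B}{\sqrt{HR}},\frac{(L\sigma^2B^4)^{1/3}}{H^{1/3}R^{2/3}}\Big\}\Big).
\end{equation}
\end{cor}

Expression \eqref{eq:hom} is the tight rate of constant-step FedAvg on \emph{identical} clients~\cite{glasgow}. It therefore holds for every finite $\Gamma$, once $R$ exceeds the stated threshold.

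\subsection{Finite Local Datasets}
Real clients make many passes over a few noisy examples. Their empirical objectives have different minimizers even when the labeling process is shared. In this subsection, we assume relative dissimilarity only for the population objectives.

First consider the cross-device setting, where each sampled client brings a fresh dataset.

\begin{cor}\label{cor:device}
Let $F_c=\E_{z\sim\mathcal D_c}\ell_z$, with each $\ell_z$ convex and $L$-smooth, satisfy Assumption~\ref{ass} with $\lambda=\zeta=0$. Put $\sigma_*^2=\E_c\E_z\|\nabla\ell_z(w^*)\|^2$. Suppose each of $S\ge2$ sampled clients draws $n$ examples and takes $H\ge n$ gradient steps on their average loss. If $R\ge C\Gamma\log(2\Gamma H)$, then FedAvg attains expected error
\[
O\Big(\frac{LB^2}{nR}+\frac{\sigma_*B}{\sqrt{nR}}\Big).
\]
\end{cor}

For $S=2$ this is the rate of centralized SGD on all the examples used. The average drift at optimum need not vanish here.

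Next consider fixed datasets and the regression model of~\cite{wang}, in infinite dimension. Use the squared loss in Section~\ref{sec:labels}, so that $L=1$. There are $M$ equally weighted clients with $n$ independent examples each, and $N=Mn$. Labels are $y=w^*(x)+e$, where $\|w^*\|\le B$, $\E[e\mid x]=0$ and $\E[e^2\mid x]\le\sigma^2$. Write $k_x=k(x,\cdot)$, $\Sigma_c=\E_{\nu_c}[k_xk_x^*]$ and $\Sigma=\E_c\Sigma_c$. We assume the capacity condition
\begin{equation}\label{eq:capacity}
\sup_x\ip{k_x}{(\Sigma+I/s)^{-1}k_x}\le Qs^p\quad\text{for all }s>0,\qquad Q\ge1,\quad0<p<1 .
\end{equation}

\begin{thm}\label{thm:stat}
Suppose the population objectives satisfy Assumption~\ref{ass} with $\lambda=\zeta=0$, and $N\ge N_0(p,Q)$. Put $T=N^{1/(1+p)}$. There are a number of local steps and a step decay schedule, depending only on $(\Gamma,p,Q,n,M)$, with
\[
R=O\big(\Gamma\,(Q+T/n)\log N\big)
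\]
rounds and the following property. Run FedAvg from zero with full participation and full-batch local gradients. With probability at least $1-1/N$ over the inputs,
\[
\E_e\|w_R-w^*\|^2_{L^2(\nu)}\le C_p\,(B^2+Q\sigma^2)\,N^{-1/(1+p)} .
\]
\end{thm}

In the Sobolev example, if the pooled density is bounded above and away from zero, then \eqref{eq:capacity} holds with $p=D/(2\beta)$. The error $N^{-2\beta/(2\beta+D)}$ is then the minimax rate for the pooled sample~\cite{stone}. If $M\le n^p$, then $T\le n$, so $O(\Gamma Q\log N)$ rounds suffice. By comparison, the usual stopping time of gradient descent on the pooled data is of order $T$. FedAvg does not need to know the densities $q_c$.

\subsection{Extensions}
In this subsection gradients are exact and all clients participate.

(1) \emph{Strong Convexity.} Let $\lambda=\zeta=0$, and suppose that only $F$ is $\mu$-strongly convex. Then $\cM_s(w)\ge\mu\|w-w^*\|^2/(2+2s\mu)$. With $\eta=1/L$ and $\kappa=L/\mu$, Lemmas~\ref{lem:sandwich} and~\ref{lem:round} give
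\[
\|w^+-w^*\|^2\le\Big(1+\frac1{4\Gamma+\kappa/H}\Big)^{-1}\|w-w^*\|^2 .
\]
The $\kappa/H$ dependence of~\cite{wang} thus persists when no client determines $w^*$.

(2) \emph{Server Momentum.} A method is \emph{zero-respecting} if it starts at zero and each client uses only coordinates that have appeared in its own gradients, or in other clients' gradients in earlier rounds. Its output uses only coordinates that have appeared. Local computation is unlimited.

\begin{thm}\label{thm:acc}
Let $\lambda=\zeta=0$ and $\epsilon\le LB^2/2$. With exact local proximal steps and restarted Nesterov momentum at the server, error $\epsilon$ is reached in $O(\sqrt\Gamma\log(LB^2/\epsilon))$ rounds. If $\Gamma\ge16$ and $\epsilon\le LB^2/(4\Gamma^2)$, every zero-respecting method needs this order of rounds in the worst case.
\end{thm}

(3) \emph{A Necessary and Sufficient Condition.} Here we drop Assumption~\ref{ass} and the normalization $F(w^*)=0$, and assume instead that all $F_c\ge0$. Centralized gradient descent, run for time $t$, reaches loss at most $\cM_t(w_0)$. We measure how close FedAvg can come to this guarantee.

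Let $\Lambda(H)$ be the infimum of all $\Lambda\ge1$ with the following property. For every $0<t\le H/L$ there is a procedure of at most $\Lambda$ FedAvg rounds, each of local time at most $t$, whose output has loss at most $\Lambda\cM_t(w_0)$ for all $w_0$. The starting point of each round, and the output, may be any convex combination of earlier server models. Let $G(H)$ be the least $G\ge1$ such that
\[
\cM_s\le G\,(\cP_s+\cM_{H/L})\qquad\text{for all }0<s\le H/L .
\]

\begin{thm}\label{thm:iff}
For every problem and all integers $H,k\ge1$,
\[
\Lambda(H)\le8kH^{1/k}\big(3G(H)\big)^k\qquad\text{and}\qquad G(H)\le4kH^{1/k}\Lambda(H)^{k+1} .
\]
In particular, $\Lambda(H)=H^{o(1)}$ if and only if $G(H)=H^{o(1)}$.
\end{thm}

So FedAvg matches centralized training, up to subpolynomial factors, exactly when personalization has a subpolynomial advantage over a shared model. This is a statement about each individual problem.

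\section{Concluding Remarks}
Clients do not need similar objectives for local steps to have their full value. It is enough that one model can reproduce what their personalized models achieve. Shared labels and a sufficiently rich model ensure this, and a short decay of the learning rate lets FedAvg find such a model.

Our results are limited to convex objectives. The constant $\Gamma$ can be large or infinite when client distributions meet at a sharp boundary, and we have not measured it on real tasks. We also do not know whether the factors $H^{1/k}$ in Theorem~\ref{thm:iff} can be replaced by powers of $\log H$.

\appendix
\section{Proofs of Proposition~\ref{prop:constant} and Theorem~\ref{thm:labels}}
\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Let $v=(e_1+e_2)/\sqrt2$. Take equally weighted clients $F_1(w)=\frac L2\ip{e_1}{w}^2$ and $F_2(w)=\frac\mu2\ip{v}{w}^2$. Their gradients have the form $ae_1$ and $bv$. Since $\|ae_1+bv\|^2\ge(1-1/\sqrt2)(a^2+b^2)$, we may take $\Gamma=7$ for every $\mu$.

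Let $h=1-(1-\eta L)^H$, and choose $\mu\in(0,L]$ with $1-(1-\eta\mu)^H=h/R$. One round multiplies the model by $I-hA/2$, where $A=e_1e_1^\top+vv^\top/R$. The smallest eigenvalue $\theta$ of $A$ satisfies $0\le\theta\le A_{22}=1/(2R)$. Its unit eigenvector $(x,y)$ satisfies
\[
\frac{|y|}{2R}=\Big(1+\frac1{2R}-\theta\Big)|x|\le\frac32|x|,
\]
so $x^2\ge1/(10R^2)$. Start at $w_0=B(x,y)$. Every iterate is $w_0$ times a scalar that is at least $(1-\frac1{4R})^R\ge3/4$, and the same holds for convex combinations. Hence $F(w)\ge\frac L4\cdot\frac9{16}B^2x^2\ge LB^2/(80R^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
The function $r_w(x)=\E[\partial_a\ell(w(x),y)\mid x]$ is the same for all clients. For every $g\in\cH$,
\[
\ip{\nabla F_c(w)}{g}=\int r_w\,q_cg\,d\nu=\ip{\nabla F(w)}{Q_cg}.
\]
Thus $\nabla F_c(w)=Q_c^*\nabla F(w)$. Take squared norms and average over $c$.
\end{proof}

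\section{Proofs of Lemmas~\ref{lem:sandwich} and~\ref{lem:round}}
Let $G$ be convex and $L$-smooth. The envelope $\cM_sG$ is convex, $1/s$-smooth, at most $G$, and nonincreasing in $s$. The proximal point $u$ of $w$ satisfies
\begin{equation}\label{eq:prox}
w-u=s\nabla G(u),\qquad\cM_sG(w)=G(u)+\tfrac s2\|\nabla G(u)\|^2 .
\end{equation}
By smoothness, $G(w)\le G(u)+(s+Ls^2/2)\|\nabla G(u)\|^2$. If $G\ge0$, then also $\|\nabla G(u)\|^2\le2LG(u)$. Together these give
\begin{equation}\label{eq:small}
G\le(1+Ls)\,\cM_sG\qquad\text{if }G\ge0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Replacing $F_c$ by its tangent at any point $u$ gives
\[
\cM_sF_c(w)\ge F_c(u)+\ip{\nabla F_c(u)}{w-u}-\tfrac s2\|\nabla F_c(u)\|^2 .
\]
Let $u$ be the proximal point defining $\cM_{\Gamma s}(w)$. Average over $c$, and use Assumption~\ref{ass} at $u$ together with \eqref{eq:prox}:
\[
\cP_s(w)\ge F(u)+\tfrac{\Gamma s}2\|\nabla F(u)\|^2-s\lambda F(u)-\tfrac s2\zeta^2 .
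\]
The first two terms equal $\cM_{\Gamma s}(w)$, and $F(u)\le\cM_{\Gamma s}(w)$. This proves the inequality.

For the converse, convexity and smoothness give
\[
F(w)-\frac{\Gamma s}2\|\nabla F(w)\|^2\le\cM_{\Gamma s}(w)\le\cP_s(w)\le F(w)-\frac{s\,\E_c\|\nabla F_c(w)\|^2}{2(1+Ls)} .
\]
Subtract $F(w)$, divide by $s$ and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Local steps.} Fix a client $c$. Consider one SGD step from $x$ to $x^+$, and put $g=\nabla F_c(x)$. Expanding the square, and using smoothness and convexity with $\eta\le1/L$,
\begin{align*}
\E\|x^+-u\|^2&\le\|x-u\|^2-2\eta\ip{g}{x-u}+\eta^2\|g\|^2+\eta^2\sigma^2,\\
\E F_c(x^+)-F_c(u)&\le\ip{g}{x-u}-\tfrac\eta2\|g\|^2+\tfrac\eta2\sigma^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:step}
\E\|x^+-u\|^2+2\eta\big(\E F_c(x^+)-F_c(u)\big)\le\|x-u\|^2+2\eta^2\sigma^2 .
\end{equation}
Let $x_0=w,x_1,\dots,x_H$ be the local iterates. Let $h\in\{1,\dots,H\}$ minimize $\E F_c(x_h)$, and put $y=x_h$ and $z=x_H$. Summing \eqref{eq:step} over all steps gives
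\begin{equation}\label{eq:local}
\E\|z-u\|^2+2t\,\E\big[F_c(y)-F_c(u)\big]\le\|w-u\|^2+2t\eta\sigma^2 .
\end{equation}
Summing it over the steps after $h$, with $y$ in place of $u$, gives
\begin{equation}\label{eq:tail}
\E\|z-y\|^2\le2t\eta\sigma^2 .
\end{equation}

\emph{Averaging.} Now let $c$ be random and independent of $w^+$. Under full participation, let $(y,z)$ come from the actual run of client $c$. Then
\[
\E\|z-u\|^2=\E\|w^+-u\|^2+\E\|z-w^+\|^2 .
\]
Under sampling, let $(c,y,z)$ come from an additional independent run, and put $V=\E\|z-\E z\|^2$. Then $\E\|z-u\|^2-\E\|w^+-u\|^2=(1-1/S)V$, while $\E\|z-w^+\|^2=(1+1/S)V$. Since $S\ge2$, in both cases
\begin{equation}\label{eq:avg}
\E\|w^+-u\|^2+\tfrac13\E\|z-w^+\|^2\le\E\|z-u\|^2 .
\end{equation}

\emph{The envelope.} Use $y$ as a candidate in the definition of $\cM_{4t}F_c(w^+)$. Since $\frac14\|a+b\|^2\le\|a\|^2+\frac13\|b\|^2$,
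\[
2t\,\E\,\cP_{4t}(w^+)\le2t\,\E F_c(y)+\E\|y-z\|^2+\tfrac13\E\|z-w^+\|^2 .
\]
Adding \eqref{eq:local}, \eqref{eq:tail} and \eqref{eq:avg} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Let $a_j$ be the minimum of $\E\cM_{4\Gamma t_j}(w_r)$ over the rounds $r$ of phase $j$, attained at $r_j$. Let $u_j$ be the corresponding proximal point of $w_{r_j}$, and put $d_j=\E\|w_{r_j}-u_j\|^2$. Then
\begin{equation}\label{eq:aj}
a_j=\E F(u_j)+\frac{d_j}{8\Gamma t_j}.
\end{equation}
Write $K_j=2\lambda a_j+\tau^2$. Combine Lemma~\ref{lem:round} with Lemma~\ref{lem:sandwich} at $s=4t_j$, noting that $4t_j\lambda\le1$. For each round $r$ of phase $j$ and each $u$ determined before that round,
\begin{equation}\label{eq:key}
\E\|w_r-u\|^2+2t_j\big(a_j-\E F(u)\big)\le\E\|w_{r-1}-u\|^2+4t_j^2K_j .
\end{equation}
Summing over phase $0$ with $u=w^*$ gives
\begin{equation}\label{eq:first}
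a_0\le\frac{B^2}{2m_0t}+2tK_0 .
\end{equation}

Next apply \eqref{eq:key} with $u=u_j$ to the rounds of phase $j$ after $r_j$. Since $a_j\ge\E F(u_j)$, the last iterate $v_j$ of the phase satisfies
\begin{equation}\label{eq:end}
\E\|v_j-u_j\|^2\le d_j+4m_jt_j^2K_j .
\end{equation}
Keep the same $u$ and sum \eqref{eq:key} over phase $j+1$. As $2t_{j+1}=t_j$,
\[
m_{j+1}t_j\big(a_{j+1}-\E F(u_j)\big)\le d_j+4m_jt_j^2K_j+m_{j+1}t_j^2K_{j+1}.
\]
Because $m_{j+1}\ge8\Gamma$, equation \eqref{eq:aj} now yields
\begin{equation}\label{eq:chain}
a_{j+1}\le a_j+4\frac{m_j}{m_{j+1}}t_jK_j+t_jK_{j+1}.
\end{equation}
Finally, put $a_{J+1}=\E\cM_{4\Gamma t_J}(w_R)$. Using $u_J$ as a candidate, \eqref{eq:aj}, \eqref{eq:end} and \eqref{eq:small} give
\begin{equation}\label{eq:last}
a_{J+1}\le a_J+\frac{m_J}{2\Gamma}t_JK_J,\qquad\E F(w_R)\le(1+4\Gamma Lt_J)\,a_{J+1}.
\end{equation}

In case (b) every $K_j$ is zero, so \eqref{eq:first}, \eqref{eq:chain} and \eqref{eq:last} prove the claim. In case (a), let $\bar a=\max_{j\le J+1}a_j$. The same inequalities, admissibility and $\sum_jt_j\le2t$ give
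\[
\bar a\le\frac{B^2}{2m_0t}+20t(2\lambda\bar a+\tau^2).
\]
Since $40t\lambda\le1/2$, we get $\bar a\le B^2/(m_0t)+40t\tau^2$. The claim follows from $\E F(w_R)\le2\bar a$. \qed

\paragraph{A localized form.}
The proof uses Assumption~\ref{ass} only at proximal points of server iterates. Suppose $\sigma=0$ and $w^*$ minimizes every $F_c$. Then gradient steps and proximal maps are nonexpansive and fix $w^*$. In this case the assumption is needed only for $\|u-w^*\|\le B$.

\section{Proofs of Theorem~\ref{thm:lower} and the Corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The parameters given before the theorem yield $O(LB^2/(H\epsilon)+\Gamma\log(\Gamma LB^2/\epsilon))$ rounds. This is the claimed upper bound, because $2\Gamma\le\sqrt{LB^2/\epsilon}$.

For the lower bound we use two scalar problems with $w_0=B$. If every client has $F_c(w)=Lw^2/(4HR)$, then $w_R\ge B/2$ and $F(w_R)\ge LB^2/(16HR)$. So $R\ge LB^2/(16H\epsilon)$.

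Next let a client of weight $1/\Gamma$ have objective $Lw^2/2$, and let the others have objective zero. Assumption~\ref{ass} holds with equality. Each round multiplies $\E w_r$ by at least $1-1/\Gamma$, so $\E F(w_R)\ge\frac{LB^2}{2\Gamma}e^{-4R/\Gamma}$. Hence
\[
R\ge\frac\Gamma4\log\frac{LB^2}{2\Gamma\epsilon}\ge\frac\Gamma8\log\frac{LB^2}{\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For \eqref{eq:rate}, use the standard schedule with $m$ a small constant multiple of $R$ and
\[
t=\min\{H/L,\ 1/(80\lambda),\ B/(\tau\sqrt m)\}.
\]
For \eqref{eq:hom}, put $a=LB^2/R$ and $b=\sigma B/\sqrt{HR}$. The minimum in \eqref{eq:hom} is $\min\{b,a^{1/3}b^{2/3}\}$. If $b\le a$, then \eqref{eq:rate} suffices. If $a<b$, note that $\nabla F_c(w^*)=0$ for every $c$. In that case constant-step FedAvg with averaged output has error
\[
O\big(a+\sigma B/\sqrt{MHR}+a^{1/3}b^{2/3}\big)
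\]
by~\cite{koloskova}; see also~\cite[Table 1]{patel24}. Here $a\le a^{1/3}b^{2/3}\le b$, which gives \eqref{eq:hom}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:device}]
Regard a client together with its dataset as one member of a larger population, with empirical objective $\widehat F$. The population mean is still $F$. Convexity and smoothness give $\E_c\E_z\|\nabla\ell_z(u)-\nabla\ell_z(w^*)\|^2\le2LF(u)$. Hence
\[
\E\|\nabla\widehat F(u)\|^2\le\E_c\|\nabla F_c(u)\|^2+\frac{\E_c\E_z\|\nabla\ell_z(u)\|^2}n\le\Gamma\|\nabla F(u)\|^2+\frac{4LF(u)+2\sigma_*^2}n .
\]
Apply \eqref{eq:rate} with $\lambda=2L/n$, $\zeta^2=2\sigma_*^2/n$ and $\sigma=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}
Let $A_c=\frac1n\sum_ik_{x_{ci}}k_{x_{ci}}^*$ and $A=\E_cA_c$. Put $W=(\Sigma+I/T)^{-1/2}$ and $a=QT^p$. Then $\|Wk_x\|^2\le a$, $\tr(W\Sigma W)\le a$ and $a/N=Q/T$. The hypothesis on the population says that $\E_c\|\Sigma_cu\|^2\le\Gamma\|\Sigma u\|^2$.

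\subsection{Relative Dissimilarity of the Samples}
We use the following form of Bernstein's inequality, obtained from~\cite[Theorem 3.1 and Section 3.2]{minsker} by self-adjoint dilation. Let $X_i$ be independent centered Hilbert--Schmidt operators with $\|X_i\|\le U$. Suppose $\sum\E X_iX_i^*$ and $\sum\E X_i^*X_i$ have norm at most $v$ and trace at most $dv$, where $d\ge1$. Then, with probability at least $1-\xi$,
\[
\Big\|\sum X_i\Big\|^2\le C\big(v\log(2d/\xi)+U^2\log^2(2d/\xi)\big).
\]
We apply it twice, with $d=a$ and $\xi=1/(2N)$.

First take $X_{ci}=W(k_{x_{ci}}k_{x_{ci}}^*-\Sigma_c)W/N$. Here $U=v=a/N$. For $N\ge N_0(p,Q)$ we obtain $\|W(A-\Sigma)W\|\le1/2$, and so
\begin{equation}\label{eq:conc}
\Sigma+I/T\preceq2(A+I/T).
\end{equation}

Next let $X_{ci}:\cH\to\cH^M$ have block $(k_{x_{ci}}k_{x_{ci}}^*-\Sigma_c)W/(n\sqrt M)$ in position $c$ and zeros elsewhere. Then $U^2=4a/(nN)$, and
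\[
\sum\E X_{ci}^*X_{ci}\preceq\frac{W\Sigma W}n,\qquad\sum\E X_{ci}X_{ci}^*\preceq\frac aN\bigoplus_c\Sigma_c .
\]
Both traces are at most $a/n$, so we may take $v=1/n+a/N$. With $\omega=C(1/n+Q/T)\log N$, we get
\[
\|(A-\Sigma)u\|^2\le\E_c\|(A_c-\Sigma_c)u\|^2\le\omega\|W^{-1}u\|^2\qquad\text{for all }u .
\]
Together with \eqref{eq:conc}, this gives
\begin{align}
\E_c\|A_cu\|^2&\le2\Gamma\|\Sigma u\|^2+2\omega\|W^{-1}u\|^2\notag\\
&\le4\Gamma\|Au\|^2+12\Gamma\omega\big(\ip{u}{Au}+\|u\|^2/T\big).\label{eq:emp}
\end{align}
From now on, fix inputs for which \eqref{eq:conc} and \eqref{eq:emp} hold. The objectives $\frac12\ip{u}{A_cu}$ satisfy Assumption~\ref{ass} on the unit ball, with parameters $\Gamma'=4\Gamma$, $\lambda=12\Gamma\omega$ and $\zeta^2=\lambda/T$.

Choose $m=\lceil\max\{8\Gamma',80\lambda T\}\rceil$, $t=T/m$, $H=\lceil t\rceil$ and $\eta=t/H$. Use the standard schedule for $\Gamma'$. It has the stated number of rounds, and $t\lambda\le1/80$. Put $s_j=m_jt_j$. Then
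\[
s_0=T,\qquad s_j\le2^{-j}T,\qquad s_j\le4s_{j+1},\qquad s_J\le9/4 .
\]

\subsection{Bias and Variance}
Let $U_j$ be the linear map that runs phases $j,\dots,J$ on the objectives $\frac12\ip{u}{A_cu}$, and put $U_{J+1}=I$. We have $\|U_j\|\le1$. Every tail of an admissible schedule is admissible. So the localized form of Theorem~\ref{thm:main}(a) gives, for unit $v$,
\[
\tfrac12\ip{U_jv}{AU_jv}\le2/s_j+80t_j\lambda/T\le3/s_j .
\]
By \eqref{eq:conc},
\begin{equation}\label{eq:prop}
U_j^*\Sigma U_j\preceq(13/s_j)\,I\qquad(j\le J).
\end{equation}

Let $e\in\mathbb R^N$ be the vector of label noises. Let $Z_je$ be the result of running phase $j$ from zero with labels $e$. The updates are jointly linear in the model and the labels, so
\[
w_R-w^*=-U_0w^*+\sum_{j=0}^JV_je,\qquad V_j=U_{j+1}Z_j .
\]
By \eqref{eq:prop}, the first term has squared $L^2(\nu)$ norm at most $13B^2/T$.

The empirical losses with labels $e$ are nonnegative, and their average at zero is $\|e\|^2/(2N)$. Lemma~\ref{lem:round} with $u=0$ therefore gives $\|Z_je\|^2\le s_j\|e\|^2/N$ for every $e$. Combine this with \eqref{eq:prop} when $j<J$, and with $\Sigma\preceq I$ when $j=J$. We obtain
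\[
V_j^*(\Sigma+I/s_j)V_j\preceq\frac CNI,\qquad\text{equivalently}\qquad V_jV_j^*\preceq\frac CN(\Sigma+I/s_j)^{-1}.
\]
The noises are conditionally independent and centered. So \eqref{eq:capacity} gives
\[
\E_e\|V_je\|^2_{L^2(\nu)}\le\sigma^2\tr(\Sigma V_jV_j^*)\le\frac{C\sigma^2Qs_j^p}N\le\frac{C\sigma^2Q}T\,2^{-jp}.
\]
The square roots of these bounds form a geometric series. Minkowski's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:acc}}
\emph{Upper bound.} The function $\cP_t$ is convex and $1/t$-smooth. Its gradient at $w$ is $(w-\E_cu_c)/t$, where $u_c$ is the proximal point of client $c$. One gradient therefore costs one round. After $m$ iterations from $w$, Nesterov's method~\cite{tseng} returns $w'$ with
\[
\cP_t(w')\le\cP_t(u)+\frac{2\|w-u\|^2}{tm^2}\qquad\text{for all }u .
\]
Take $m=\lceil\sqrt{8\Gamma}\rceil$. Using $\cP_t(u)\le F(u)$ and Lemma~\ref{lem:sandwich}, we get $\cM_{\Gamma t}(w')\le\cM_{2\Gamma t}(w)$. Start with $2\Gamma t=B^2/\epsilon$, so that $\cM_{2\Gamma t}(w_0)\le\epsilon/2$. Halve $t$ at each restart, and stop after a run with $\Gamma t\le1/L$. By \eqref{eq:small}, the final error is at most $\epsilon$.

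\emph{Lower bound.} We use a chain of the type in~\cite{arjevani}. Work in $\ell^2$, and write $w^{(j)}$ for the coordinates. Put $q=1-2/\sqrt\Gamma\ge1/2$. Define $E$ by $(Ew)^{(1)}=w^{(1)}$ and $(Ew)^{(j)}=w^{(j)}-qw^{(j-1)}$ for $j\ge2$. Both $E$ and $E^*$ are bounded below by $1-q$. Let $w^*$ have norm $B$ and be proportional to $(1,q,q^2,\dots)$, so that $Ew^*$ is supported on the first coordinate. With $r=E(w-w^*)$, take two equally weighted clients
\[
F_1(w)=\frac L4\sum_{j\text{ odd}}(r^{(j)})^2,\qquad F_2(w)=\frac L4\sum_{j\text{ even}}(r^{(j)})^2 .
\]
The rows of $E$ held by one client are orthogonal and have squared norm at most $2$. Hence each $F_c$ is $L$-smooth, and $\E_c\|\nabla F_c\|^2\le L^2\|r\|^2/4$. Also
\[
\|\nabla F\|^2=\frac{L^2}{16}\|E^*r\|^2\ge\frac{L^2\|r\|^2}{4\Gamma}.
\]
So Assumption~\ref{ass} holds.

Consecutive links belong to different clients. After $R$ rounds, a zero-respecting output $w$ is therefore supported on the first $R$ coordinates. Thus
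\[
F(w)=\frac L8\|r\|^2\ge\frac L8(1-q)^2q^{2R}B^2\ge\frac{LB^2}{2\Gamma}e^{-8R/\sqrt\Gamma}.
\]
Since $2\Gamma\le\sqrt{LB^2/\epsilon}$, reaching error $\epsilon$ requires $R\ge\frac{\sqrt\Gamma}{16}\log(LB^2/\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:iff}}
Write $T=H/L$.

\emph{Sufficiency.} Let $G=G(H)$ and $q=\lceil H^{1/k}\rceil$, and suppose $qs\le T$. From a point $w$, run $4q$ rounds of local time $s/4$. Let $u$ be the proximal point defining $\cM_{qs}(w)$. For $r\le4q$, Lemma~\ref{lem:round} gives
\[
\|w_r-u\|^2+\frac s2\sum_{i=1}^r\cP_s(w_i)\le\|w-u\|^2+2qsF(u)=2qs\,\cM_{qs}(w).
\]
All terms are nonnegative. By convexity, the average $\bar w$ of these $4q$ iterates satisfies $\cP_s(\bar w)\le\cM_{qs}(w)$ and
\[
\cM_T(\bar w)\le F(u)+\frac{\|\bar w-u\|^2}{2T}\le2\cM_{qs}(w).
\]
Hence $\cM_s(\bar w)\le3G\,\cM_{qs}(w)$.

Apply this successively with $s=t/q,\dots,t/q^k$. The last value is at most $1/L$, so \eqref{eq:small} bounds the final loss by $2(3G)^k\cM_t(w_0)$. The number of rounds is $4kq\le8kH^{1/k}$. This proves the first inequality.

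\emph{Necessity.} Let $\Lambda$ have the defining property. Consider one round from $w_0$ with local time at most $t$. Let $z_c$ be the final model of client $c$, and let $u_c$ be the proximal point defining $\cM_tF_c(w_0)$. Summing \eqref{eq:step} and using $F_c\ge0$,
\[
\|z_c-u_c\|^2\le\|w_0-u_c\|^2+2tF_c(u_c)=2t\,\cM_tF_c(w_0).
\]
The same bound holds for $\|w_0-u_c\|^2$. So the round moves $w_0$ by at most $\Delta=\sqrt{8t\,\cP_t(w_0)}$.

Each round is a nonexpansive map. It therefore increases the distance of any point from $w_0$ by at most $\Delta$. Convex combinations do not increase the largest such distance. The output of the procedure thus lies within $\Lambda\Delta$ of $w_0$, and has loss at most $\Lambda\cM_t(w_0)$. Use it as a candidate in $\cM_s(w_0)$. Since $\cP_t\le\cP_s$ for $s\le t$, we obtain
\[
\cM_s\le\Lambda\cM_t+4\Lambda^2\frac ts\,\cP_s\qquad(0<s\le t\le T).
\]
For $s\ge1/L$, apply this $k$ times along the geometric progression from $s$ to $T$, whose ratio is at most $H^{1/k}$:
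\[
\cM_s\le\Lambda^k\cM_T+4kH^{1/k}\Lambda^{k+1}\cP_s .
\]
For $s<1/L$, applying \eqref{eq:small} to each client gives $\cM_s\le F\le2\cP_s$. This proves the second inequality.

The equivalence follows by taking logarithms, dividing by $\log H$, and letting first $H$ and then $k$ tend to infinity. \qed

\end{document}
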